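# RANKING EXPERIMENTS UNDER CURVATURE UNCERTAINTY: ONLY DOUBLE LATTICES ARE FAITHFUL PERIODIC SURROGATE SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An experiment for tuning a mechanism can be scored by the information it provides about the optimal mechanism parameter. To compute this score, one replaces the optimum by the best point of a finite surrogate space, such as the midpoints of a grid. We ask which other point sets can replace the midpoints. First, we determine the limit of the surrogate score. It equals the intended score plus a term that rewards information about the shape of the objective's Hessian. Second, we classify the periodic surrogate spaces that eventually preserve every strict ranking of experiments. In dimension one, all of them do. In every higher dimension, they are exactly the unions of at most two translates of a lattice. Third, we show that independently sampled candidates fail in every dimension above one. Their worst-case limiting bias is exactly $\mathbb E[V\log V]$, where $V$ is the volume of a typical Poisson–Voronoi cell. For a squared-exponential Gaussian process in these dimensions, the sampled criterion underlying Entropy Search converges to the intended value at almost no query point.

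## 1 INTRODUCTION

A designer who can run only a few auctions should use them to learn what affects the final decision. The Mechanism Uncertainty-First Strategy (**MUFS**) of Anonymous (2027) follows this principle. It maximizes information about the optimal parameter $z^*$, rather than about the whole behavioral model. For tractability, it replaces $z^*$ by the best midpoint of a uniform grid.

Proposition 1 of that work shows that a fine grid preserves the ranking of experiments. It requires a positive Lipschitz posterior density. It also assumes that the best midpoint belongs to the cell containing $z^*$, which already fails for quadratic objectives with a non-diagonal Hessian. One might expect these conditions, and the grid itself, to be inessential, because the best candidate converges to $z^*$ for any increasingly dense candidate set.

We show that the arrangement of the candidates matters even in the limit. Near a smooth optimum, the winning candidate is the closest one in the metric of the Hessian. A candidate therefore wins with probability proportional to its Voronoi volume in an unknown metric. If that volume depends on the metric, the identity of the winner carries information about the Hessian. Refinement does not remove this information, since it preserves ratios of volumes.

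We make three contributions. **(i) A Limit Formula**: We identify the limit of the surrogate criterion for periodic and for sampled candidates. **(ii) A Rigidity Theorem**: In dimension at least two, a periodic set has metric-independent Voronoi volumes exactly when it consists of one or two translates of a lattice. These are therefore the only periodic spaces that always preserve rankings. **(iii) Sharp Bias Bounds**: We compute the worst-case bias for both families, determine when sampling is unbiased, and show that sampled Entropy Search is biased under its standard prior.

## 2 RELATED WORK

**Information About an Optimizer** This criterion appears in Bayesian optimization in Villemonteix et al. (2009) and Hennig and Schuler (2012). The latter sample their candidates, argue that all proposals with full support perform equally well in the limit, and examine discretization effects in one dimension. Shahriari et al. (2014) also use a finite set of representer points. We find that the limit is indeed independent of the proposal, but is guaranteed to be the intended one only in dimension one. The closest guarantee known to us is Proposition 1 of Anonymous (2027).

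**Stability of Information Gain** Duong et al. (2023) prove convergence of expected information gain when the likelihood is approximated. Here the likelihood is exact and the target variable is approximated. Convergence of the target gives only lower semicontinuity of mutual information, and we compute the resulting gap.

**Voronoi Volumes** Gilbert (1962) and Devroye et al. (2017) study random cell volumes in a fixed metric. Martinian et al. (2008) study compression when only the encoder knows the distortion measure, which resembles our selection of a nearest point in an unknown metric. Our concern is what the selected point reveals about that metric. We know of no earlier classification of sets with metric-independent Voronoi volumes.

## 3 PROBLEM FORMULATION

**Behavioral Uncertainty** Let $\mathcal Z=[0,1]^d$, and let the model-parameter pair $\omega=(\phi,\theta)$ follow the current posterior. The objective $f(z,\omega)$ has maximizer $z^*$, and experiment $e$ has outcome $y_e$. A problem is *regular* if:

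- **(R1)** Almost surely, $f(\cdot,\omega)$ is continuous, has a unique maximizer, and is $C^2$ near it, with $Q=-\nabla^2f(z^*,\omega)$ positive definite.
- **(R2)** The law of $z^*$ has a Lebesgue density.
- **(R3)** $I(\omega;y_e)<\infty$ for every $e$.

We call $A=Q/(\det Q)^{1/d}$ the *shape* of the optimum and write $|u|_A^2=u^\top Au$. An *$A$-cell* is a Voronoi cell for this norm. Volume is denoted by $|\cdot|$, and logarithms are natural.

**Surrogate Spaces** We consider two families.

- A *pattern* is a set $S\subset[0,1)^d$ of $k$ points, repeated in every grid cell. It gives $\tilde{\mathcal Z}_n=n^{-1}(S+\mathbb Z^d)\cap\mathcal Z$. The midpoint grid has $k=1$.
- A *sampled space* $\tilde{\mathcal Z}_n$ consists of the first $n$ terms of an i.i.d. sequence with continuous positive density $q$ on $\mathcal Z$, independent of $(\omega,y_e)$.

**Ranking Problem** Let $\tilde z_n^*$ maximize $f(\cdot,\omega)$ over $\tilde{\mathcal Z}_n$, with ties broken in a fixed order. The exact and surrogate criteria are

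$$U(e)=I(z^*;y_e),\qquad \tilde U_n(e)=I(\tilde z_n^*;y_e).$$

The candidates are held fixed when $\tilde U_n$ is computed. A pattern is *faithful* if, in every regular problem, $U(e_1)<U(e_2)$ implies $\tilde U_n(e_1)<\tilde U_n(e_2)$ for all large $n$. We ask which patterns are faithful, and whether sampling offers the same guarantee.

## 4 OUR FRAMEWORK

### 4.1 THE LIMIT OF THE SURROGATE CRITERION

The winning candidate has an approximate location, which reveals $z^*$. It also has a *local type* $J$, which describes the arrangement of the candidates around it. We define $J$ through a reference measure $\lambda$ and probability densities $v_A$.

- For a pattern, $\lambda$ is counting measure on $S$, and $v_A(j)$ is the volume of the $A$-cell of $j$ in $S+\mathbb Z^d$.
- For sampled spaces, $\lambda$ is the law of a unit-rate Poisson process $\Pi$ in $\mathbb R^d$, and $v_A(\pi)$ is the volume of the $A$-cell of $0$ in $\pi\cup\{0\}$.

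In both cases $\int v_A\,d\lambda=1$. Given $(\omega,y_e)$, draw $J$ with density $v_A$. The following result is proved in Appendix A.1.

**Theorem 1.** *In every regular problem,*

$$\tilde U_n(e)\longrightarrow U(e)+B(e),\qquad B(e)=I(J;y_e\mid z^*). \tag{1}$$

*For sampled spaces, convergence is in probability and the limit does not depend on $q$.*

When $d=1$, the shape is always $1$, so the bias $B(e)$ vanishes for both families.

### 4.2 CLASSIFICATION OF FAITHFUL PATTERNS

A *double lattice* is a set $(L+a)\cup(L+b)$, where $L$ is a full-rank lattice and $a=b$ is allowed. Our main result is proved in Appendix A.2.

**Theorem 2.** *For $d\ge2$ and any pattern $S$, the following are equivalent.*

1. *$S$ is faithful.*
2. *For each $j\in S$, the volume $v_A(j)$ does not depend on $A$.*
3. *$S+\mathbb Z^d$ is a double lattice.*

*If they fail, there is a regular problem with two behavioral models, quadratic objectives, and two experiments such that $U(e_1)=0<U(e_2)$, but $\tilde U_n(e_1)>\tilde U_n(e_2)$ for all large $n$.*

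Translations and point reflections are isometries of every metric $|\cdot|_A$, and they make all cells of a double lattice congruent. The theorem says that a periodic set cannot have metric-independent volumes in any other way.

### 4.3 THE SIZE OF THE BIAS

Let $V$ be the volume of the Euclidean cell of $0$ in $\Pi\cup\{0\}$. The next result is proved in Appendix A.3.

**Theorem 3.** *Let $d\ge2$.*

1. *For sampled spaces and a regular problem, $B(e)=0$ if and only if $y_e$ and $A$ are conditionally independent given $z^*$.*
2. *For sampled spaces, the supremum of $B(e)$ over regular problems is $\mathbb E[V\log V]>0$. The reversal in Theorem 2 also occurs, with probability tending to one.*
3. *For $k\ge2$, the supremum of $B(e)$ over regular problems and $k$-point patterns is $\log(k/2)$.*

*Both suprema are approached by finite model pools and experiments with $U(e)=0$.*

Jensen's inequality gives $\mathbb E[V\log V]\le\log\mathbb EV^2$. In the plane, $\mathbb EV^2\approx1.28$ (Gilbert, 1962). In general, $\mathbb EV^2\le1+6(3/4)^{d/2}$ (Devroye et al., 2017, Theorem 3). The limiting sampling bias is thus below $0.25$ nats in the plane and exponentially small in high dimension.

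## 5 APPLICATIONS

### 5.1 CHOOSING A PATTERN FOR MUFS

The midpoint grid is faithful on regular problems, without a same-cell, Lipschitz, or positivity assumption. So is every two-point pattern, and every pattern that forms a subgroup of $\mathbb R^d/\mathbb Z^d$.

Products of faithful patterns need not be faithful. Take $S=\{0,a\}^2$ and $Q=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}$ with small $\rho>0$. In the coordinates $w=Qu$, the cell of the origin is a square of side $1/2$ with two corners removed, each of area $\rho^2a(1-a)/2$. Hence

$$v_A(0)=\frac{1/4-\rho^2a(1-a)}{1-\rho^2},$$

which is constant in $\rho$ only for $a=1/2$. In particular, replacing midpoints by tensor-product two-point Gauss nodes can reverse a ranking at every sufficiently fine resolution.

### 5.2 ENTROPY SEARCH WITH A GAUSSIAN PROCESS

The bias also occurs for ordinary noisy function evaluations. The next result allows the maximizer to lie on the boundary, and is proved in Appendix A.4.

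**Theorem 4.** *Let $d\ge2$. Give $f$ a centered squared-exponential Gaussian process prior on $\mathcal Z$. Let $y_e$ be $f(e)$ plus independent Gaussian noise of positive variance, and condition on any finite set of such observations. For Lebesgue-almost every $e\in\mathcal Z$, there is $\beta(e)>0$ such that, for every sampling density $q$,*

$$\mathbb P\big(\tilde U_n(e)\ge U(e)+\beta(e)\big)\longrightarrow1.$$

This concerns the exact finite-candidate criterion, before any further numerical approximation. Correcting the entropy by the weights $\log q(x)$ does not help. That correction is linear in the posterior, so its expected change is zero.

## 6 CONCLUSION

Refining a surrogate space recovers the optimal parameter, but it need not recover the information an experiment provides about that parameter. In dimension at least two, periodic spaces always recover it exactly when they are double lattices, and independent sampling does not.

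Our results are asymptotic and give no convergence rate. Like the original guarantee, Theorems 1–3 require a density for $z^*$, so they exclude pools whose optima lie on curves in the plane. We leave open whether the rigidity theorem extends to non-periodic sets.

## A ADDITIONAL THEORETICAL ANALYSIS

### A.1 Proof of Theorem 1

We reduce to finitely many outcomes and shapes, and then compute the conditional entropy cell by cell. Write $y=y_e$. By the chain rule, the claimed limit is $I(z^*,J;y)$.

**Finitely many outcomes.** If $y'$ is a finite quantization of $y$ and $W-\omega-y$ is a Markov chain, then

$$0\le I(W;y)-I(W;y')=I(W;y\mid y')\le I(\omega;y)-I(\omega;y').$$

By (R3), a suitable $y'$ makes the right side arbitrarily small. This applies to both $W=\tilde z_n^*$ and $W=(z^*,J)$, so we may assume that $y$ takes finitely many values.

For a nonnegative vector $p=(p_y)$, put $F(p)=\sum_yp_y\log(\|p\|_1/p_y)$. Then $H(y\mid W)$ is the integral of $F$ applied to the joint density of $(W,y)$. Since $F$ is continuous and homogeneous of degree one, for every $\epsilon>0$ there is $C_\epsilon$ with

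$$|F(p)-F(p')|\le\epsilon(\|p\|_1+\|p'\|_1)+C_\epsilon\|p-p'\|_1. \tag{2}$$

Thus $H(y\mid W)$ is uniformly continuous in total variation, regardless of the range of $W$. For sampled spaces, the approximation errors below are averaged over the candidates.

**Finitely many shapes.** Let $R_1\le R_2$ be the two smallest $A$-distances from $z^*$ to the candidates. We claim that

$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P(R_1/R_2\ge1-\eta)=0. \tag{3}$$

For a pattern, (R2) and the Riemann–Lebesgue lemma give $\mathbb E[g(A)e^{2\pi in\,m\cdot z^*}]\to0$ for bounded $g$ and nonzero $m\in\mathbb Z^d$. Hence $(A,nz^*\bmod1)$ converges in law to $(A,u)$, with $u$ independent and uniform. Outside a boundary event of vanishing probability, $R_1/R_2$ is a fixed continuous function of this pair. That function equals one only for a null set of $u$. For sampled spaces, conditionally on $\omega$, the ratio $(R_1/R_2)^d$ converges in law to the ratio of the first two arrival times of a Poisson process, which is uniform. This proves (3).

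The candidates become dense almost surely, so $\tilde z_n^*\to z^*$. Comparing $\tilde z_n^*$ with the $A$-nearest candidate by Taylor's theorem gives

$$|\tilde z_n^*-z^*|_A\le(1+o(1))R_1.$$

By (3), these two candidates coincide with probability tending to one.

Choose finitely valued functions $A_l$ of $A$, with determinant one, such that $A_l\to A$ almost surely. By (3), the probability that the $A_l$-nearest and $A$-nearest candidates differ vanishes as $n\to\infty$ and then $l\to\infty$. Cell volumes are continuous in the metric, so Scheffé's lemma also gives $v_{A_l}\to v_A$ in $L^1(\lambda)$.

By (2), we may therefore assume that $A$ is finitely valued and that $\tilde z_n^*$ is the $A$-nearest candidate. Both sides of (1) now depend only on the joint densities $p_{a,y}(z)$ of $(A,y,z^*)$. By $L^1$ approximation and (2), we may take these to be continuous with compact support in the open cube.

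**Summation over cells.** Let $C_a(x)$ be the $a$-cell of candidate $x$, intersected with $\mathcal Z$. The largest cell diameter tends to zero almost surely. Uniform continuity of the densities and (2) give

$$H(y\mid\tilde z_n^*)=\sum_{x\in\tilde{\mathcal Z}_n}F\Big(\Big(\sum_ap_{a,y}(x)|C_a(x)|\Big)_y\Big)+o(1). \tag{4}$$

We must show that this tends to

$$h:=H(y\mid z^*,J)=\iint F\Big(\Big(\sum_ap_{a,y}(z)v_a(j)\Big)_y\Big)\lambda(dj)\,dz.$$

For a pattern, an interior candidate of type $j$ has $|C_a(x)|=n^{-d}v_a(j)$. So (4) is a Riemann sum for $h$.

For sampled candidates $x_1,\dots,x_n$, we use the two-point method of Penrose and Yukich (2003). Write the sum in (4) as $n^{-1}\sum_i\xi_{n,i}$. Condition on $x_1,x_2$, recenter at each, and dilate by $(nq(x_i))^{1/d}$. On bounded windows, the remaining candidates converge in total variation to two independent unit-rate Poisson processes.

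A rescaled point $u$ lies in the rescaled cell only if the ellipsoid centered at $u$ and passing through $0$ contains no candidate. This has probability at most $e^{-c|u|^d}$, uniformly in $n\ge3$ and $x_1,x_2$. Indeed, $q$ is bounded below, there are finitely many shapes, and a fixed fraction of each such ellipsoid lies in the rescaled cube.

By Minkowski's integral inequality, the rescaled volumes have bounded fourth moments, and their parts outside large windows are uniformly small. The vectors $(nq(x_i)|C_a(x_i)|)_a$, for $i=1,2$, therefore converge jointly to independent copies of $(v_a(\Pi))_a$.

Since $F$ grows at most linearly, uniform integrability gives $\mathbb E\xi_{n,1}\to h$ and $\mathbb E\xi_{n,1}\xi_{n,2}\to h^2$, with $\mathbb E\xi_{n,1}^2$ bounded. Here each factor $1/q(x_i)$ cancels the density of $x_i$. The sum in (4) thus converges to $h$ in $L^2$. ∎

### A.2 Proof of Theorem 2

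Call a set *periodic* if it is a finite nonempty union of translates of a full-rank lattice. Call it *balanced* if each point has the same cell volume for all positive definite forms. Both properties are invariant under invertible affine maps.

The main task is to show that balanced periodic sets are double lattices. We derive an exact volume formula for strongly anisotropic metrics, solve the resulting equations in the plane, and then pass to general dimension.

#### A.2.1 A volume formula

Let $\Phi\subset\mathbb R^{d-1}\times\mathbb R$ be periodic, and suppose that the horizontal hyperplane is spanned by periods. Write

$$\Phi=\bigcup_{j\in\mathbb Z}\Phi_j\times\{t_j\},$$

where the heights $t_j$ increase and each layer $\Phi_j$ is periodic. Fix a positive definite form $P$ on $\mathbb R^{d-1}$, and put $\rho_j(u)=\min_{x\in\Phi_j}|u-x|_P^2$.

**Lemma 1.** *Let $C$ be the $P$-cell of $x$ in $\Phi_j$, and let $g_\pm=|t_{j\pm1}-t_j|$. For all sufficiently large $\kappa$ and every $s\in\mathbb R^{d-1}$, the cell of $(x,t_j)$ for the form $|u-ts|_P^2+\kappa t^2$ has volume*

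$$\frac{g_++g_-}{2}|C|+\frac1{2\kappa}\sum_\pm\frac1{g_\pm}\int_C\big(\rho_{j\pm1}(u\pm g_\pm s)-\rho_j(u)\big)\,du. \tag{5}$$

*Proof.* Parametrize space by $(u+\tau s,t_j+\tau)$, which has Jacobian one. Put $\delta_i=t_i-t_j$. The squared distance from this point to layer $i$ is $\rho_i(u+\delta_is)+\kappa(\tau-\delta_i)^2$.

The point therefore belongs to the cell exactly when $u\in C$, $\tau\le\tau_i$ for all $i>j$, and $\tau\ge\tau_i$ for all $i<j$, where

$$\tau_i=\frac{\delta_i}{2}+\frac{\rho_i(u+\delta_is)-\rho_j(u)}{2\kappa\delta_i}.$$

The functions $\rho_i$ are uniformly bounded and the heights are uniformly separated. For large $\kappa$, the constraints on $\tau$ thus reduce to $\tau_{j-1}\le\tau\le\tau_{j+1}$. Integrating the length of this interval over $C$ gives (5). ∎

If $\Phi$ is balanced, then (5) is independent of $\kappa$, $s$, and $P$. Hence *every layer is balanced*, and

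$$\sum_\pm\frac1{g_\pm}\int_C\big(\rho_{j\pm1}(u\pm g_\pm s)-\rho_j(u)\big)\,du=0\quad\text{for all }s. \tag{6}$$

We also need a consequence valid for any $\Phi=S+\mathbb Z^d$. Let $m\in\mathbb Z^d$ be primitive, meaning that its coordinates have greatest common divisor one. A unimodular change of coordinates makes $m\cdot x$ the height. The cells $C$ in one period of a layer then have total volume one. Summing (5) and letting $\kappa\to\infty$ gives

$$\sum_{a\in S:\ m\cdot a=t}v_A(a)\longrightarrow\frac{g_+(t)+g_-(t)}2. \tag{7}$$

Here $t$ lies in the finite set $m\cdot S\subset\mathbb R/\mathbb Z$, and $g_\pm(t)$ are its two adjacent gaps. For balanced sets, (7) is an equality.

#### A.2.2 Rows in the plane

**Lemma 2.** *Let $\Phi\subset\mathbb R^2$ be balanced and periodic, and divide it into rows parallel to a nonzero period. Either all rows are arithmetic progressions with the same step, or $\Phi$ is a double lattice.*

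*Proof.* Take $P=1$, and let $D_j$ be the mean of the periodic function $\rho_j$. Averaging (6) over $s$ gives

$$\frac1{|C|}\int_C\rho_j=\frac{g_-D_{j+1}+g_+D_{j-1}}{g_++g_-}.$$

The right side is the same for all cells of row $j$, so it equals $D_j$. The sequence $(D_j)$ is periodic, and each term is a strict convex combination of its neighbors. Considering its maximum shows that it is constant. Write its value as $R^2/12$.

If a point has adjacent gaps $a,b$ in its row, then $|C|=(a+b)/2$ and $\int_C\rho_j=(a^3+b^3)/24$. Thus $a^2-ab+b^2=R^2$, and

$$|C|^2=R^2-\tfrac34(a-b)^2=\tfrac14(R^2+3ab). \tag{8}$$

In particular, $R/2<|C|\le R$, with equality on the right exactly when $a=b=R$.

Let $c$ be the smallest cell length over all rows. If $c=R$, the first alternative holds. Assume from now on that $c<R$.

Let $\sigma_i$ place an atom at the midpoint of each gap of row $i$, with mass equal to the length of that gap. In the distributional sense, $\rho_i''=2-2\sigma_i$. Take a cell $C$ of length $c$ in row $j$, and put $W_\pm(s)=\sigma_{j\pm1}(C\pm g_\pm s)$. Differentiating (6) twice gives

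$$g_+W_+(s)+g_-W_-(s)=(g_++g_-)c\quad\text{for almost every }s. \tag{9}$$

Consecutive atoms of $\sigma_i$ are the endpoints of a cell, so their distance lies in $[c,2c)$. When that distance equals $c$, their masses differ, by (8). Ignoring endpoints, the maximal intervals on which $W_\pm$ is constant are therefore of two kinds:

- intervals of length exactly $c/g_\pm$, on which the moving window contains one atom;
- strictly shorter intervals, on which $W_\pm=0$.

By (9), $W_+$ and $W_-$ have the same maximal intervals. Comparing the longest ones gives $g_+=g_-$. On a shorter interval both functions would vanish, contradicting (9). Hence there are no shorter intervals, and every cell of rows $j\pm1$ has length $c$.

Repeating this argument from row to row shows that all cells have length $c$ and that the rows have a common spacing $g$. By (8), every row alternates the same two gaps $a\ne b$, with $a+b=2c$. Thus

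$$\Phi_j=\{\mu_j-a/2,\ \mu_j+a/2\}+2c\mathbb Z$$

for some $\mu_j$. The measure $\sigma_j$ has mass $a$ at each point of $\mu_j+2c\mathbb Z$ and mass $b$ at each point of $\mu_j+c+2c\mathbb Z$.

Apply (9) to $C=[\mu_j,\mu_j+c]$. It says that $W_+=a$ exactly when $W_-=b$. At the center $s$ of such an interval, both windows are centered on their atoms, so

$$\mu_j+c/2+gs\equiv\mu_{j+1},\qquad \mu_j+c/2-gs\equiv\mu_{j-1}+c\pmod{2c}.$$

Adding gives $\mu_{j+1}+\mu_{j-1}\equiv2\mu_j$. Therefore $\Phi$ consists of two translates of the lattice generated by $(2c,0)$ and $(\mu_1-\mu_0,g)$. ∎

#### A.2.3 Balanced sets are double lattices

Let $\Phi=S+\mathbb Z^d$ be balanced, with cell volumes $v(a)>0$. Regard $S$ as a subset of the torus. Partition it into classes $S_1,\dots,S_r$, placing two points in the same class when their difference is rational.

**Case $r=1$.** First let $d=2$. The difference of any two distinct points is parallel to a period. If $\Phi$ were not a double lattice, Lemma 2 would make every such difference a period. Then $\Phi$ would be a single lattice translate, a contradiction.

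For general $d$, any three points lie in an affine plane whose direction is spanned by periods. The section of $\Phi$ by this plane is obtained by repeatedly taking layers. It is therefore balanced, and hence a double lattice.

Call $x,x'\in\Phi$ *related* if $x+\mathbb Z(x'-x)\subset\Phi$. Up to translation, a planar double lattice is either a lattice or a set $L\cup(L+a)$ with $2a\notin L$. In the first case, all points are related. In the second, two points are related exactly when they lie in the same translate of $L$. Applying this to planar sections gives two facts:

1. Among any three points of $\Phi$, two are related.
2. If $x,x'$ are related and $x''\in\Phi$, then $x''\pm(x'-x)\in\Phi$.

By the second fact, related points differ by a period of $\Phi$. By the first, $\Phi$ consists of at most two cosets of its full period lattice.

**Case $r\ge2$.** Fix a primitive vector $m$. Put $T_i=m\cdot S_i\subset\mathbb R/\mathbb Z$, and for $t\in T_i$ let

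$$w_i(t)=\sum_{a\in S_i:\ m\cdot a=t}v(a).$$

We first show that $r=2$ and that $T_1,T_2$ are equally spaced with equal weights.

Choose an integer $N\ge1$ that annihilates all differences within each class. Extend $m$ to a basis $m,m_2,\dots,m_d$ of $\mathbb Z^d$. Choose an integer vector $m'$, with coefficient one on $m_2$, such that $m'\cdot(a-b)$ is irrational whenever $a,b$ lie in different classes. This is possible because the excluded vectors lie in finitely many proper rational subspaces. These cannot cover the integer points of the affine hyperplane on which that coefficient is one.

For every integer $l$, the vector $m+lNm'$ is primitive, since its first two coefficients are coprime. It projects $S_i$ onto $T_i+l\alpha_i$, where $\alpha_i=Nm'\cdot a$ for any $a\in S_i$. The differences $\alpha_i-\alpha_{i'}$ are irrational for $i\ne i'$. For all but finitely many $l$, the projected classes are therefore disjoint. By (7), the two gaps adjacent to $t+l\alpha_i$ then sum to $2w_i(t)$, independently of $l$.

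Fix such an $l$. Dirichlet's approximation theorem gives $l'\ge1$ for which all $l'\alpha_i$ are so close to zero that replacing $l$ by $l+l'$ preserves the cyclic order. If a point has neighbors in classes $i'$ and $i''$, the sum of its adjacent gaps changes by $\pm l'(\alpha_{i'}-\alpha_{i''})$ modulo one. This change is zero, so $i'=i''$. Hence $r=2$, and the two classes alternate around the circle.

It follows that $T_1$ and $T_2+\gamma$ alternate for a dense set of rotations $\gamma$. If a gap of one set were shorter than a gap of the other, an open set of rotations would place it strictly inside that longer gap, contradicting alternation. So all gaps of both sets equal $1/M$ for one integer $M$, and all weights $w_i(t)$ equal $1/(2M)$.

Consider the probability measures $\nu_i=2\sum_{a\in S_i}v(a)\delta_a$. Under every primitive $m$, both project to uniform measures on cosets of the same cyclic group. Every integer vector is a multiple of a primitive one, so

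$$|\hat\nu_1(\xi)|=|\hat\nu_2(\xi)|\in\{0,1\}\qquad(\xi\in\mathbb Z^d).$$

We finish with the classical argument for idempotent probability measures. Translate each $S_i$ to contain zero, and let $G_i$ be the finite group it then generates. We have $|\hat\nu_i(\xi)|=1$ exactly when $\xi$ annihilates $G_i$, in which case $\hat\nu_i(\xi)=1$. So $\nu_i$ has the Fourier coefficients of the uniform measure on $G_i$, and equals it. The two annihilators agree, giving $G_1=G_2$. Thus $\Phi$ is a double lattice.

#### A.2.4 Completing the equivalence

We have proved that statement 2 implies statement 3. Conversely, translations by $L$ and the reflection $x\mapsto a+b-x$ act transitively on $(L+a)\cup(L+b)$. They preserve every metric, so all cells have volume $1/k$.

Under statement 2, $J$ is independent of $(\omega,y_e)$. Theorem 1 then gives faithfulness.

If statement 2 fails, choose shapes $A_1,A_2$ with $v_{A_1}\ne v_{A_2}$. Let $\phi$ be uniform on $\{1,2\}$, let $\theta$ be independent and uniform on $\mathcal Z$, and set

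$$f(z,\phi,\theta)=-|z-\theta|_{A_\phi}^2,\qquad y_{e_1}=\phi. \tag{10}$$

Then $z^*=\theta$, $U(e_1)=0$, and $B(e_1)=I(A;J)>0$. Let $y_{e_2}$ be Bernoulli with mean $\frac12+\epsilon(\theta_1-\frac12)$. For small $\epsilon>0$, we have $0<U(e_2)<B(e_1)$. Data processing gives $\tilde U_n(e_2)\le I(\omega;y_{e_2})=U(e_2)$, while $\tilde U_n(e_1)\to B(e_1)$. The ranking is eventually reversed. ∎

### A.3 Proof of Theorem 3

**Vanishing of the sampling bias.** For a law $\nu$ on shapes, put $\bar v_\nu=\int v_A\,\nu(dA)$. We show that the measure $\bar v_\nu\lambda$ determines $\nu$.

Let $E(A,u)=\{x:|x-u|_A<|u|_A\}$. Then

$$v_A(\pi)=\int\mathbb 1\{\pi\cap E(A,u)=\varnothing\}\,du. \tag{11}$$

Thus $\bar v_\nu\lambda$ is generated in three steps. Draw $A\sim\nu$, draw $u$ with density $e^{-|E(A,u)|}$, and draw a unit-rate Poisson process outside $E(A,u)$.

This is a Cox process. The law of a Cox process determines the law of its random intensity measure (Last and Penrose, 2017, Chapter 13). Here that measure determines the ellipsoid $E(A,u)$, which determines $A$ because $\det A=1$. So $\nu$ is determined.

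Now $B(e)=0$ exactly when the conditional laws of $J$ given $(z^*,y_e)$ and given $z^*$ agree almost surely. These are the mixtures associated with the corresponding conditional laws of $A$. The injectivity just proved gives statement 1. It also shows that any two distinct shapes can be used in (10), which gives the reversal.

**Reduction of the suprema.** For both families, data processing gives

$$B(e)\le I(J;z^*,y_e)\le I(A;J).$$

Construction (10), with any finite pool of shapes, attains equality and has $U(e)=0$. It remains to maximize $I(A;J)$.

**Sampled spaces.** The law of $\Pi$ is invariant under volume-preserving linear maps. Hence each $v_A(\Pi)$ has the law of $V$, and

$$I(A;J)=\mathbb E[V\log V]-\mathbb E[\bar v_\nu(\Pi)\log\bar v_\nu(\Pi)].$$

Since $\mathbb E\bar v_\nu(\Pi)=1$, the last expectation lies between $0$ and $\operatorname{Var}\bar v_\nu(\Pi)$. This gives the upper bound. To approach it, we make that variance small.

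Let $M_t=\operatorname{diag}(t,t^{-1},1,\dots,1)$ and $A_t=M_t^{-2}$. Write $O_u$ for the Euclidean ball with center $u$ and radius $|u|$. By (11),

$$\mathbb E[v_{A_t}(\Pi)v_{A_{t'}}(\Pi)]=\iint e^{-|O_u\cup M_{t'/t}O_{u'}|}\,du\,du'.$$

The integrand is dominated by the integrable function $e^{-(|O_u|+|O_{u'}|)/2}$. As $t'/t\to\infty$, the volume of the intersection of the two sets tends to zero, so the integral tends to one. At $t=t'$ it is finite and exceeds one. Thus $0<\operatorname{Var}V<\infty$, and $\mathbb E[V\log V]>0$ by strict convexity.

Take $\nu$ uniform on $A_t,A_{t^2},\dots,A_{t^K}$. As $t\to\infty$, the variance of $\bar v_\nu(\Pi)$ tends to $\operatorname{Var}(V)/K$. Letting $K\to\infty$ proves statement 2.

**Patterns.** Deleting all but two points of $S$ enlarges their cells and leaves a double lattice. Hence $v_A(j)\le1/2$ for every $j$, and

$$I(A;J)=H(J)-H(J\mid A)\le\log k-\log2.$$

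For $k=2$ this is sharp. For $k\ge3$, let $S$ be the vertices of a regular $k$-gon of radius $\epsilon$, parallel to a coordinate plane and indexed modulo $k$.

For each $j$, choose a primitive vector $m_j$ that takes distinct values on the vertices, with its maximum at $j$ and its minimum at $j+\lfloor k/2\rfloor$. Such directions form a nonempty open cone that does not depend on $\epsilon$. As $\epsilon\to0$, the points $m_j\cdot S$ cluster on the circle.

By (7), taking $\kappa$ large for each $\epsilon$, we obtain shapes $A_j$ whose volume distributions tend to the uniform law on $\{j,j+\lfloor k/2\rfloor\}$. Under the uniform prior on these shapes, $H(J)\to\log k$ and $H(J\mid A)\to\log2$. ∎

### A.4 Proof of Theorem 4

Take $\omega=f$, and let $G$ indicate that $z^*$ is interior. We prove that the bias is positive given $G=1$, and then show that boundary maxima cannot cancel it.

**Regularity in the interior.** The posterior has a bounded positive density with respect to the prior. We use the following standard properties of the squared-exponential prior.

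- Its paths are smooth, $\mathbb E\|f\|_{C^2(\mathcal Z)}<\infty$, and its law has full support in $C(\mathcal Z)$.
- For square-integrable $W$, the function $e\mapsto\mathbb E[Wf(e)]$ belongs to the kernel's reproducing kernel Hilbert space, and is therefore real analytic.
- Its maximizer is almost surely unique. This holds for any continuous Gaussian process on a compact metric space with $\operatorname{Var}(f(z)-f(z'))>0$ for $z\ne z'$ (Kim and Pollard, 1990, Lemma 2.6).
- The pair $(\nabla f(z),\nabla^2f(z))$ is nondegenerate Gaussian. The Kac–Rice formula (Azaïs and Wschebor, 2009, Chapter 6) gives the expected number of interior critical points with $(z,\nabla^2f(z))\in\mathcal N$ as

$$\int_{\mathcal Z}p_{\nabla f(z)}(0)\,\mathbb E\big[|\det\nabla^2f(z)|\,\mathbb 1_{\mathcal N}(z,\nabla^2f(z))\mid\nabla f(z)=0\big]\,dz.$$

Full support gives $\mathbb P(G=1)>0$. The last integral vanishes for every Lebesgue-null set $\mathcal N$. Hence, given $G=1$, the pair $(z^*,Q)$ has a Lebesgue density, and (R1) and (R2) hold. Gaussian noise gives $I(f;y_e)<\infty$, and $I(f;y_e\mid G=1)\le I(f;y_e)/\mathbb P(G=1)$ gives (R3).

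Since $d\ge2$, the joint density also shows that *$A$ is not almost surely a function of $z^*$*.

**Positive bias.** In this step, all expectations are under the posterior conditioned on $G=1$. Let $B_1(e)$ be the bias for this law. If $B_1(e)=0$, Theorem 3 gives

$$\mathbb E[f(e)\mid z^*,A]=\mathbb E[f(e)\mid z^*]. \tag{12}$$

Suppose that this holds for a non-null set of $e$. For any bounded function $W$ of $(z^*,A)$, the map

$$e\mapsto\mathbb E\big[(W-\mathbb E[W\mid z^*])f(e)\big]$$

is analytic, because the conditioned law has bounded density with respect to the prior. It vanishes on a non-null set, and therefore everywhere. So (12) holds for every $e$, and hence as an identity of conditional expectations in $C^2(\mathcal Z)$.

Taking the Hessian at $z^*$ gives

$$\mathbb E[Q\mid z^*]=\mathbb E[Q\mid z^*,A]=A\,\mathbb E[(\det Q)^{1/d}\mid z^*,A].$$

Normalizing determinants expresses $A$ as a function of $z^*$, a contradiction. Thus $B_1(e)>0$ for almost every $e$.

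**Boundary maxima.** For almost every candidate sequence, $\tilde z_n^*\to z^*$ almost surely. Mutual information is lower semicontinuous under weak convergence of joint laws. Since $G$ is a function of $z^*$, this gives $I(\tilde z_n^*;G)\to H(G)$, that is, $H(G\mid\tilde z_n^*)\to0$.

By the chain rule,

$$\tilde U_n(e)\ge I(G;y_e)+I(\tilde z_n^*;y_e\mid G)-H(G\mid\tilde z_n^*),$$

whereas $U(e)=I(G;y_e)+I(z^*;y_e\mid G)$. Apply Theorem 1 on $G=1$ and lower semicontinuity on $G=0$. The result follows with $\beta(e)=\frac12\mathbb P(G=1)B_1(e)$, which does not depend on $q$. ∎
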